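# Worst-case iteration counts for GMRES-based iterative refinement with lower precision products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Five-precision GMRES-based iterative refinement (GMRES-IR5) can dispense with the extra precision that its predecessor GMRES-IR3 uses for products with the preconditioned matrix. Experiments suggest that this often costs no extra iterations. We show that no such guarantee is possible.

For a factorization precision $u_f$ and a sufficiently finer working precision $u$, we construct sparse systems of arbitrarily large order $n$ with $\kappa(A)=O(1/u_f)$. The preconditioned matrix has condition number at most 100 and a minimal polynomial of degree $O(\log(1/u))$. With rounding to nearest and row sums taken in their natural order, GMRES-IR5 with products in precision $u$ makes no progress before iteration $n/8$. If $u=u_f^a$ for a fixed $a\ge2$ and $u_f$ is small enough, a suitably stopped GMRES-IR3 solves the same systems in $O(\log(1/u))$ iterations.

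We then ask what accuracy rules out such a slowdown when the products have worst-case normwise errors. For matrices with condition number at most $\kappa$ and minimal polynomial of degree at most $k$, the threshold for a dimension-independent iteration count is $(\tfrac14+o(1))k\log_2\kappa$ bits as $k,\kappa\to\infty$. For fixed odd $k\ge3$ it is a relative error of $\kappa^{-(k+1)^2/(4k)+o(1)}$. The lower bound holds for every transpose-free algorithm, and GMRES attains it when its other operations are accurate enough.

**Key words.** iterative refinement, GMRES, mixed precision, inexact products, stagnation, lower bounds, pseudospectra

**AMS subject classifications.** 65G50, 65F10, 65F08, 65Y20

## 1. Introduction

An LU factorization computed in low precision is cheap, and it can remain a useful preconditioner when it is too inaccurate for classical iterative refinement. Carson and Higham [6] exploit this in GMRES-IR3. Amestoy et al. [1] generalize their method to GMRES-IR5, which we give as Algorithm 1.1. GMRES-IR3 is the case $u_g=u$, $u_p=u^2$.

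> **Algorithm 1.1.** GMRES-IR5 for $Ax=b$.
>
> 1. In precision $u_f$, compute LU factors $\widehat L,\widehat U$ of $A$ and $x_0=\widehat U^{-1}\widehat L^{-1}b$.
> 2. For $i=0,1,\dots$:
>    - Form $r_i=b-Ax_i$ in precision $u_r$.
>    - Apply GMRES in precision $u_g$ to $\widetilde Ad_i=\widehat U^{-1}\widehat L^{-1}r_i$, where $\widetilde A=\widehat U^{-1}\widehat L^{-1}A$. Use precision $u_p$ for products with $A$ and for triangular solves.
>    - Form $x_{i+1}=x_i+d_i$ in precision $u$.

The condition obtained in [1, Thm. 3.2] for convergence of the forward error is that

$$
(u_g+u_p\kappa(A))(1+\kappa(A)^2u_f^2) \tag{1.1}
$$

be sufficiently less than 1. It rests on a backward stability theorem for GMRES with inexact products [1, Thm. 3.1], which allows up to $n$ iterations. Lowering the precision of the products pays off only if the iteration count stays about the same. The experiments in [1, sec. 4.2] indicate that it does when fp128 is replaced by fp64.

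It is therefore natural to try to strengthen these theorems. When (1.1) is small, is the iteration count bounded in terms of that of GMRES-IR3, or that of exact GMRES on $\widetilde A$ with its worst right-hand side?

Theorem 3.1 shows that it is not. On the systems constructed there, (1.1) is $O(u_g+u_p/u_f)$, and exact GMRES terminates in $O(\log(1/u))$ iterations for every right-hand side. Yet for one explicit right-hand side, the choice $u_p=u$ forces at least $n/8$ iterations. Both the LU factors and the errors in the products are those produced by rounding to nearest.

Theorems 4.1 and 4.2 identify the condition that a guarantee of speed requires in a normwise error model of the kind used in [1, Thm. 3.1]. Suppose that products with a matrix of condition number $\kappa$ have relative error $\epsilon$. Backward stability asks, up to dimensional factors, that $\epsilon\kappa$ be small. If the minimal polynomial has degree $k$, a dimension-independent iteration count asks in the worst case that

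$$
\epsilon\,\kappa^{(k+1)^2/(4k)}
$$

be small. This exponent is exact for odd $k\ge3$ and within $1/(4k)$ of exact for even $k$. Expanding the minimal polynomial at a perturbed matrix term by term gives only the sufficient exponent $k$.

Related analyses of mixed precision GMRES, such as [4], [5], bound the attainable error rather than the iteration count. Failures of GMRES-IR with restarts have been observed experimentally [17]. Inexact Krylov theory interprets inexact GMRES as exact GMRES on a perturbed matrix [11], [20]. Sifuentes, Embree, and Morgan [19] bound the effect of a perturbation through the pseudospectra of the given matrix. Our upper bound uses both ideas, and adds an estimate that is sharp in terms of $k$ and $\kappa$.

The closest lower bounds are of two kinds. GMRES stagnates on a cyclic shift [15], and Dereziński, Epperly, and Meyer [9] prove that every transpose-free algorithm needs $\Omega(n)$ products on some orthogonal matrix. Those matrices are hard in exact arithmetic, whereas ours are easy. Musco, Musco, and Sidford [14] give positive definite matrices with few eigenvalues for which Greenbaum's finite precision bound [12] requires $\kappa^{\Omega(1)}$ iterations. As they point out, this limits a method of analysis and is not a lower bound for the algorithm. Sinha [21] gives small examples with exactly traced rounding errors for symmetric Krylov methods.

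Section 2 fixes the error models and proves a convergence lemma. Section 3 constructs the floating-point example, and section 4 determines the threshold. Section 5 discusses the consequences for the cost of GMRES-IR5, and section 6 concludes.

## 2. Preliminaries on GMRES with inexact products

Norms and condition numbers refer to the 2-norm. The letter $C$ denotes absolute constants whose values may change, and $\log$ is the natural logarithm.

Precision $u=2^{-t}$ means binary arithmetic with $t\ge2$ significand bits, rounding to nearest, and no overflow or underflow. We use two facts about it. Every integer multiple of $u$ in $[-1,1]$ is representable, and

$$
\mathrm{fl}(\pm\tfrac34+\delta)=\pm\tfrac34\qquad\text{if }|\delta|\le u/4. \tag{2.1}
$$

In a product with $A$, the terms of each row are summed in their natural order, with any placement of parentheses. This includes recursive summation in either direction and pairwise summation of adjacent terms.

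GMRES means the modified Gram–Schmidt (MGS) version, with Givens rotations and zero initial guess. For a system $Bx=d$, we say that the products have *accuracy* $\epsilon$ if each computed product $\widehat z$ of $B$ with a vector $v$ satisfies

$$
\|\widehat z-Bv\|\le\epsilon\|B\|\|v\|. \tag{2.2}
$$

Such products satisfy [1, Eq. (3.2)] with $\epsilon_p=\epsilon$.

Normalize $\|B\|=\|d\|=1$. Let $V_j$ hold the first $j$ computed basis vectors, let $Z_j$ hold their computed products with $B$, and put $D_j=[d,Z_j]$. GMRES applies MGS to $D_j$, obtaining $V_{j+1}$ and a triangular factor $[\beta e_1,H_j]$. It then computes a least squares solution $\widehat y_j$ and an iterate $\widehat x_j$.

We use the following standard bounds [3], [13, Thm. 19.13], [18, sec. 7]. There is a polynomial $f$ such that, with $\gamma=f(n)u_g\le1$:

- **(G1)** If $D_j$ has full column rank and $\gamma\kappa(D_j)\le1$, then $\|D_j-V_{j+1}[\beta e_1,H_j]\|\le\gamma\|D_j\|$ and $\|V_{j+1}^TV_{j+1}-I\|\le\frac12$.
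- **(G2)** If $Z_j$ has full column rank and $\gamma\kappa(Z_j)\le1$, then $\|\widehat x_j-V_j\widehat y_j\|\le\gamma\|\widehat y_j\|$ and, for every $y$,
$$
\|d-Z_j\widehat y_j\|\le\|d-Z_jy\|+\gamma\|D_j\|(2+\|y\|+\|\widehat y_j\|).
$$

Zero rows of $D_j$ cause no rounding errors, so $n$ can be replaced in $\gamma$ by a bound on the number of nonzero rows. If only the products are inexact, then $\gamma=0$.

**Lemma 2.1.** *Let $\kappa(B)\le\kappa$, let the products have accuracy $\epsilon$, and suppose that $\zeta=\sqrt N\epsilon+\gamma\le1/(100\kappa)$. Let $P$ be a polynomial of degree at most $N$ such that $P(0)=1$ and*

$$
\|P(B+E)\|\le\theta\le1\qquad\text{whenever }\|E\|\le3\zeta\|B\|.
$$

*Then $\|d-B\widehat x_j\|\le(\theta+C\kappa\zeta)\|d\|$ for some $j\le N$.*

*Proof.* Normalize as above. Call $j$ *good* if $V_j$ exists and $\|V_j^TV_j-I\|\le\frac12$. The index 1 is good. For a good $j\le N$, (2.2) gives $\|Z_j-BV_j\|\le1.3\sqrt N\epsilon$. Hence $\|D_j\|\le2$ and $\sigma_{\min}(Z_j)\ge1/(2\kappa)$.

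Put $\rho_j=\min_y\|d-Z_jy\|\le1$. The minimizer has norm at most $2\kappa$, and (G2) with $y=0$ gives $\|\widehat y_j\|\le5\kappa$. Using (G2) with the minimizer, we get

$$
\|d-B\widehat x_j\|\le\rho_j+C\kappa\zeta. \tag{2.3}
$$

We are done if $\rho_j\le10\kappa\gamma$, so suppose otherwise. Any $w=\alpha d+Z_jy$ satisfies $|\alpha|\le\|w\|/\rho_j$ and $\|y\|\le4\kappa\|w\|/\rho_j$. Thus $\kappa(D_j)\le10\kappa/\rho_j$, and $j+1$ is good by (G1).

We may therefore assume that (G1) applies at $j=N$. Write $d=\beta v_1+\Delta d$ and $Z_N=V_{N+1}H_N+\Delta Z$, where $\|\Delta d\|,\|\Delta Z\|\le2\gamma$. The matrix $E=(Z_N-\Delta Z-BV_N)V_N^+$ has norm at most $3\zeta$ and satisfies

$$
(B+E)V_N=V_{N+1}H_N .
$$

Since $H_N$ is Hessenberg, $P(B+E)\beta v_1=\beta v_1-(Z_N-\Delta Z)y$ for some $y$. The left side has norm at most $\theta(1+2\gamma)$. So $\|y\|\le5\kappa$ and $\rho_N\le\theta+C\kappa\gamma$, where we take the real part of $y$ if $P$ is complex. Now apply (2.3). ∎

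## 3. A separation between GMRES-IR5 and GMRES-IR3

**Theorem 3.1.** *Let $u_f\le2^{-4}$ and $u\le2^{-8}u_f$. Let $h$ be the smallest even integer with $2^{-h}\le u/u_f$, and let $n=8hm$ for an integer $m\ge3$. There is a system $Ax=b$ of order $n$, representable in precision $u$ and with at most 11 nonzeros in each row of $A$, for which the following hold in the arithmetic of section 2.*

*(a) We have $\kappa(A)\le1280/u_f$. Gaussian elimination with partial pivoting in precision $u_f$ makes no interchanges and has growth factor 1. The preconditioned matrix satisfies*

$$
\kappa(\widetilde A)\le100,\qquad (I-\widetilde A)(I-\widetilde A^{2h})=0 .
$$

*(b) Let $u\le u_p\le u_f/16$ and $u_r\le u$, and let $u_g$ be arbitrary. In Algorithm 1.1 we have $\|x-x_0\|\ge\|x\|/3$, and every GMRES iterate of index less than $n/8$ in the first refinement step is exactly zero. If GMRES is always stopped or restarted before iteration $n/8$, then $x_i=x_0$ for all $i$.*

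*(c) For each integer $a\ge2$ there is $u_0(a)>0$, independent of $n$, with the following property. Let $u_f\le u_0(a)$ and $u_f^a\le u\le u_f^2$, and take $u_g=u$ and $u_p=u_r=u^2$. If GMRES is stopped at suitable iterations, Algorithm 1.1 attains $\|x-x_2\|\le Cu\|x\|$ with at most $8a(2h+1)$ GMRES iterations in total.*

By (a), exact GMRES on $\widetilde A$ terminates within $2h+1$ iterations for every right-hand side. Part (c) asserts the existence of good stopping indices, as does [1, Thm. 3.1]. Part (b) holds for every stopping rule.

Section 3.1 builds a matrix with short cycles in which the loss of a few tiny entries creates one long cycle. Section 3.2 embeds it in a low precision LU factorization. Sections 3.3 and 3.4 follow the two algorithms.

### 3.1. A matrix with short cycles

Put $g=h/2$ and $\eta=2^{1-h}$, and note that $h\ge8$. Label the coordinate vectors of $\mathbb R^{2hm}$ as $y_{i,l}$ and $c_{i,l}$, with $i\in\mathbb Z_m$ and $0\le l<h$. We use the conventions

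$$
y_{i,h}=y_{i+1,0},\qquad c_{i,h}=c_{i-1,0}.
$$

Define $W_0$ by

$$
W_0y_{i,l}=\begin{cases}\frac12y_{i,l+1},&l<g,\\ 2y_{i,l+1},&l\ge g,\end{cases}
\qquad
W_0c_{i,l}=\begin{cases}2c_{i,l+1},&l<g,\\ 2y_{i,g+1}-\frac12c_{i,g+1},&l=g,\\ \frac12c_{i,l+1},&l>g.\end{cases}
\tag{3.1}
$$

Up to scaling, $W_0$ moves the vectors $y_{i,l}$ around a single cycle of length $hm=n/8$. Define $F$ by $Fy_{i,h-1}=c_{i-1,0}-c_{i+1,0}$, with all other columns zero, and set

$$
W=W_0+\eta F .
$$

**Lemma 3.2.** *We have $\|W_0\|\le3.24$, $\|W\|\le3.3$, and $\|W^{-1}\|\le3.5$. Moreover $W=T\Pi T^{-1}$, where $\Pi$ is a permutation matrix with $\Pi^{2h}=I$ and the singular values of $T$ lie in $[2^{-h-1},2]$.*

*Proof.* The matrix $W_0$ is the shear $c_{i,g}\mapsto c_{i,g}+y_{i,g}$ followed by a weighted permutation with weights of modulus $2$ or $\frac12$. The shear and its inverse have norm $(1+\sqrt5)/2$. Hence $\|W_0^{\pm1}\|\le3.24$. The bounds for $W$ follow from $\eta\|F\|\le2\eta\le1/64$.

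Next put

$$
\bar y_{i,l}=2^{-\min(l,h-l)}y_{i,l},\qquad \bar c_{i,l}=2^{-\max(l,h-l)}c_{i,l},\qquad w_{i,l}=\bar y_{i,l}-\bar c_{i,l}.
$$

Then $W\bar y_{i,l}=\bar y_{i,l+1}$ and $W\bar c_{i,l}=\bar c_{i,l+1}$, except that

$$
W\bar c_{i,g}=w_{i,g+1},\qquad W\bar y_{i,h-1}=\bar y_{i+1,0}+\bar c_{i-1,0}-\bar c_{i+1,0}.
$$

Consequently $W$ permutes the basis $\{\bar c_{i,l},w_{i,l}\}$ in the cycles

$$
\begin{aligned}
\bar c_{i,0}\to\dots\to\bar c_{i,g}&\to w_{i,g+1}\to\dots\to w_{i,h-1}\\
&\to w_{i+1,0}\to\dots\to w_{i+1,g}\to\bar c_{i+1,g+1}\to\dots\to\bar c_{i+1,h-1}\to\bar c_{i,0},
\end{aligned}
$$

each of length $2h$. The matrix $T$ of this basis is a diagonal matrix with entries in $[2^{-h},1]$ times a direct sum of $2\times2$ unit shears. This gives the bounds on its singular values. ∎

### 3.2. The linear system and its computed factors

Put $\mu=u_f/8$ and $G=W_0-I$, so that $\mu\eta\le u/4$. Let $X$ have the entry $\frac34$ wherever $G$ or $F$ is nonzero, and zeros elsewhere. Its diagonal entries are $\frac34$. It has at most four nonzeros in each row and column, so $\|X\|\le3$. With $y=y_{0,0}$, define

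$$
A=\begin{bmatrix}I&-I&0&0\\0&I&-I&0\\0&0&I&-I\\X+\mu G&\mu\eta F&-X&\mu I\end{bmatrix},
\qquad
b=\begin{bmatrix}0\\y\\-y\\Xy+\mu y\end{bmatrix}. \tag{3.2}
$$

A row of $A$ has at most $4+2+4+1$ nonzeros. Every entry is either a signed power of two or a multiple of $u_f/16$ in $[-1,1]$. So $A$ and $b$ are representable whenever the unit roundoff is at most $u_f/16$.

*Proof of Theorem 3.1(a).* The entries of $\mu G$ have modulus at most $u_f/4$. By (2.1), rounding $A$ to precision $u_f$ replaces $X+\mu G$ by $X$.

Eliminating the first block column uses pivots 1 and multipliers $X$, and turns the $(4,2)$ block into $\mathrm{fl}(\mu\eta F+X)=X$. Eliminating the second block column then turns the $(4,3)$ block into zero. No interchange or growth occurs. Each entry receives at most one nonzero update, so the order of the updates is immaterial. The computed factors are

$$
\widehat L=\begin{bmatrix}I&&&\\0&I&&\\0&0&I&\\X&X&0&I\end{bmatrix},\qquad
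\widehat U=\begin{bmatrix}I&-I&&\\&I&-I&\\&&I&-I\\&&&\mu I\end{bmatrix}.
$$

Let $M=\widehat L\widehat U$, $J=[I;I;I;I]$, and $R=[G,\ \eta F,\ 0,\ 0]$, where semicolons stack blocks. Then $MJ=[0;0;0;\mu I]$ and $A-M=MJR$. Therefore

$$
\widetilde A=I+JR,\qquad RJ=W-I,\qquad \widetilde AJ=JW,\qquad \widetilde A^{-1}=I-JW^{-1}R. \tag{3.3}
$$

The range of $I-\widetilde A$ lies in that of $J$, on which $\widetilde A^{2h}$ is the identity by Lemma 3.2. This proves the polynomial identity.

We have $\|J\|=2$ and $\|R\|\le4.3$. Writing $G=W-I-\eta F$ gives $\|W^{-1}R\|\le1+3.5(1+2/64)\le4.61$. Thus $\kappa(\widetilde A)\le9.6\cdot10.22<100$.

It remains to bound $\kappa(A)$. The first three block rows of $A$ form a matrix of norm at most 2, and the last has norm at most $4.4$. So $\|A\|\le5$. If $Az=w$, then in block notation $z=Jz_4+z'$, where

$$
z'=[w_1+w_2+w_3;\ w_2+w_3;\ w_3;\ 0],\qquad \mu Wz_4=w_4-X(w_1+w_2)-\mu Rz'.
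$$

Here $\|z'\|\le3\|w\|$, so $\|\mu Wz_4\|\le(\sqrt{19}+13\mu)\|w\|\le4.5\|w\|$. Hence $\|A^{-1}\|\le31.5/\mu+3\le256/u_f$. ∎

### 3.3. Stagnation without extra precision

*Proof of Theorem 3.1(b).* Rounding $b$ to precision $u_f$ removes the term $\mu y$. The two substitutions and the subsequent residual computation are exact, and give

$$
x_0=[0;0;-y;0],\qquad r_0=[0;0;0;\mu y].
$$

By (3.3), $x-x_0=JW^{-1}y$, which has norm at least $2/3.3>\frac12$. Since $\|x_0\|=1$, the relative error of $x_0$ is at least $\frac13$. The preconditioned right-hand side $Jy$ and its norm 2 are computed exactly, so the first basis vector is $Jy/2$.

Now let $e_q$ be any of the coordinate vectors $y_{i,l}$, and consider the product of $A$ with $Je_q/2$ in precision $u_p$. Its first three blocks are zero. Apart from a factor $\frac12$ and zero terms, row $r$ of the last block is the ordered sum of

$$
X_{rq}+\mu G_{rq},\qquad \mu\eta F_{rq},\qquad -X_{rq},\qquad \mu I_{rq}.
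$$

There are two cases.

- If $F_{rq}=0$, every partial sum is a multiple of $u_f/16$ in $[-1,1]$. The sum is exact and equals $\mu(W_0)_{rq}$.
- If $F_{rq}\ne0$, then $r$ labels one of the vectors $c_{i,0}$, so $G_{rq}=I_{rq}=(W_0)_{rq}=0$. The nonzero terms are $\frac34,\ \pm\mu\eta,\ -\frac34$. Since $\mu\eta\le u_p/4$, (2.1) shows that either placement of parentheses gives zero.

The computed product is thus $[0;0;0;\mu W_0e_q/2]$. The triangular solves with this vector are exact, and so

$$
\mathrm{fl}(\widetilde A\,Je_q/2)=JW_0e_q/2. \tag{3.4}
$$

By (3.1), the right side of (3.4) is $2$ or $\frac12$ times $Je_{q'}/2$, where $e_{q'}$ follows $e_q$ on the long cycle. Until that cycle closes, at iteration $n/8$, its support is disjoint from those of all earlier basis vectors. Every MGS inner product is then exactly zero, and the normalization is exact.

By induction, for $j<n/8$ the only nonzeros of $H_j$ are on its subdiagonal. The Givens rotations are signed interchanges, and the first $j$ entries of the rotated right-hand side vanish. Hence $\widehat y_j=0$ and the iterate is zero. A restart, or a new refinement step after a zero correction, repeats the same computation. ∎

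Table 3.1 evaluates parts (a) and (b) for two standard combinations of formats. The entries $\pm\mu\eta$ underflow when rounded to fp16, but this does not change the computed factors.

**Table 3.1.** *The system (3.2) with $u=u_g=u_p$ equal to fp64.*

| $u_f$ | Our bound on $\kappa(A)$ | Limit on $\kappa(A)$ in [1, Table 3.3] | Exact GMRES iterations | Computed GMRES iterations |
|---|---|---|---|---|
| bfloat16 | $3.3\times10^5$ | $8\times10^6$ | at most 93 | at least $n/8$ |
| fp16 | $2.7\times10^6$ | $3\times10^7$ | at most 85 | at least $n/8$ |

### 3.4. Fast convergence with extra precision

*Proof of Theorem 3.1(c).* Put $N=4a(2h+1)$, and note that $h\le a\log_2(1/u_f)$ and $2^h\le2u_f/u$. We bound the rounding errors, apply Lemma 2.1, and then follow two refinement steps.

The matrices $A,\widehat L,\widehat U$ have boundedly many nonzeros in each row and column, all of modulus at most 1. By [13, sec. 3.5 and Thm. 8.5], a preconditioned product in precision $u^2$ satisfies

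$$
(M+\Delta M)\widehat z=(A+\Delta A)v,\qquad \|\Delta M\|,\|\Delta A\|\le Cu^2 .
$$

Also $\|M^{-1}\|\le\|\widetilde A\|\|A^{-1}\|\le C/u_f$. After rounding to precision $u$, the products therefore have accuracy $Cu$. The preconditioned right-hand side likewise has relative error at most $Cu$.

To remove the dependence on $n$, call the $8h$ coordinates with first index $i$ the $i$th *cell*. A product with $A$ or a solve with $\widehat L$ widens the support of a vector by at most one cell on each side. A solve with $\widehat U$ adds no cells. The vectors $b$ and $x_0$ occupy one cell. Hence all vectors formed in two refinement steps of at most $N$ iterations each vanish outside a set of $O(hN)$ coordinates. In Lemma 2.1 we therefore have $\zeta\le\psi u$, where $\psi\ge1$ is a polynomial in $a$ and $h$.

Take an orthogonal matrix $Q$ whose first block column is $J/2$, and put $Y=Q\,\mathrm{diag}(T,2^{-h}I)$. By (3.3) and Lemma 3.2,

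$$
\Gamma=Y^{-1}\widetilde AY=\begin{bmatrix}\Pi&\Gamma_{12}\\0&I\end{bmatrix},\qquad \|\Gamma_{12}\|\le20,\qquad \kappa(Y)\le Cu_f/u .
$$

In particular, $\|\Gamma^j\|\le Ch$ for $0\le j\le2h+1$. If $\|E\|\le3\zeta\|\widetilde A\|$, then $E'=Y^{-1}EY$ has norm at most $C\psi u_f$. For these $j$ and small enough $u_f$, expanding the power gives

$$
\|(\Gamma+E')^j-\Gamma^j\|\le Ch\big((1+Ch\|E'\|)^j-1\big)\le Ch^3\psi u_f .
$$

The polynomial $p(z)=(1-z)(1-z^{2h})$ annihilates $\Gamma$. For fixed $a$, the factor $h^3\psi$ grows only polylogarithmically in $1/u_f$. We can thus choose $u_0(a)$ so that $\|p(\Gamma+E')\|\le u_f^{1/2}$, and then

$$
\|p(\widetilde A+E)^{4a}\|\le\kappa(Y)u_f^{2a}\le Cu_fu .
$$

Apply Lemma 2.1 with $P=p^{4a}$, and use $\kappa(\widetilde A)\le100$. In each of the first two refinement steps, some iterate of index at most $N$ solves the correction equation with relative error at most $C\psi u$. For small enough $u_0(a)$, this is at most $\tau=uu_f^{-1/2}$. Note that $u\le\tau\le u_f$ and $\tau^2\le u$.

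Finally, $x=x_0+JW^{-1}y$ satisfies $0.3\le\|x\|\le8$. The first residual is exact, so $\|x-x_1\|\le C\tau$. The second residual has error at most $C(u^2+u\tau)$, even if it is rounded to precision $u$. This changes the exact correction by at most $Cu\tau/u_f\le Cu$. Hence $\|x-x_2\|\le C(u+\tau^2)\le Cu\|x\|$. ∎

## 4. The accuracy needed to preserve fast convergence

We now allow any errors that satisfy (2.2). Let $\mathcal B(k,\kappa)$ be the set of real square matrices, of any order, with condition number at most $\kappa$ and minimal polynomial of degree at most $k$. With exact products, GMRES solves every system in this class in at most $k$ iterations. Define

$$
\chi_k=\frac{(k+1)^2}{4k},\qquad \chi_k'=\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor .
$$

These exponents agree for odd $k$ and differ by $1/(4k)$ for even $k$.

### 4.1. A lower bound for all transpose-free algorithms

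A *transpose-free algorithm* receives $d$, requests products of $B$ with adaptively chosen vectors, and outputs a vector $\widehat x$. It has no other access to $B$. Its remaining computations are exact and unrestricted.

**Theorem 4.1.** *Let $k\ge2$, $\kappa>1$, and $4\kappa^{-\chi'_k}\le\epsilon\le\frac14$. Consider a transpose-free algorithm that requests at most $N$ products on systems of order $n$.*

*(a) If it is deterministic and $n\ge(k+1)(N+2)$, there are $B\in\mathcal B(k,\kappa)$ of order $n$, a vector $d\ne0$, and products of accuracy $\epsilon$ for which $\|d-B\widehat x\|\ge0.6\|d\|$.*

*(b) If it is randomized and $n\ge16k(N+2)\kappa^{2\chi_k'}$, there are fixed $B$ and $d$, and a fixed rule for the products, for which the same conclusion holds with probability at least $0.99$.*

We first build an approximate long cycle from many short ones, in the spirit of Berg's work on weighted shifts [2]. We then hide it, using a resisting oracle [16] for (a) and a random rotation, as in [7], for (b).

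*Proof.* Put $\ell=\lfloor k/2\rfloor$, $\lambda=\kappa^{-(k-\ell)/k}$, and $\delta=\lambda^{\ell+1}=\kappa^{-\chi_k'}$. Then $\delta\le1/16$ and $\delta/\lambda=\lambda^\ell\le\delta^{1/2}\le\frac14$.

Let $S$ be the $k\times k$ weighted cyclic shift with $Se_l=e_{l+1}$ for $0\le l<\ell$ and $Se_l=\kappa^{-1}e_{l+1}$ for $\ell\le l<k$, where $e_k=e_0$. Then $\|S\|=1$, $\|S^{-1}\|=\kappa$, and $S^k=\lambda^kI$. Each vector $w_l=(S/\lambda)^le_0$ is a multiple of $e_l$, and $\|w_\ell\|=\lambda^{-\ell}$.

Put $m=N+2$. For $i\in\mathbb Z_m$, define in $\mathbb R^k\otimes\mathbb R^m$ the vectors

$$
v_i=\nu^{-1}\sum_{l=0}^{k-1}w_l\otimes e_{i-l},\qquad \nu=\Big(\sum_{l=0}^{k-1}\|w_l\|^2\Big)^{1/2}\ge\lambda^{-\ell}.
$$

They are unit vectors with disjoint supports. Since $w_k=w_0=e_0$,

$$
(S\otimes I)v_i=\lambda v_{i+1}+f_i,\qquad f_i=\lambda\nu^{-1}e_0\otimes(e_{i+1-k}-e_{i+1}).
$$

For every coefficient vector $\alpha$ it follows that

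$$
\Big\|\sum_i\alpha_if_i\Big\|\le2\delta\|\alpha\|. \tag{4.1}
$$

Given $Q\in\mathbb R^{n\times km}$ with orthonormal columns, set

$$
B=Q(S\otimes I)Q^T+\lambda(I-QQ^T),\qquad q_i=Qv_i,\qquad d=q_0 .
$$

Then $\|B\|=1$, $\kappa(B)=\kappa$, and $B^k=\lambda^kI$. We may assume that the algorithm makes exactly $N$ requests $x_1,\dots,x_N$, and we write $x_{N+1}$ for its output. We answer request $t$ with

$$
\widehat z_t=\lambda x_t+\lambda\sum_{i=0}^{t-1}(q_i^Tx_t)(q_{i+1}-q_i). \tag{4.2}
$$

With these answers, $x_t$ depends on $Q$ only through $q_0,\dots,q_{t-1}$. Let $x_t''$ be the projection of $x_t$ onto the orthogonal complement of these vectors within the range of $Q$. Suppose for the moment that

$$
\|x_t''\|\le\delta\|x_t\|,\qquad t=1,\dots,N+1. \tag{4.3}
$$

The answers are then accurate enough, because

$$
Bx_t-\widehat z_t=Q\sum_{i=0}^{t-1}(q_i^Tx_t)f_i+(B-\lambda I)x_t''
$$

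has norm at most $4\delta\|x_t\|\le\epsilon\|x_t\|$.

To bound the residual, write $x'=x_{N+1}-x''_{N+1}=\sum_{i=0}^N\alpha_iq_i+x^\perp$ with $Q^Tx^\perp=0$, and put $\rho=\lambda\|x'\|$. We have

$$
Bx_{N+1}=\lambda\Big(\sum_{i=0}^N\alpha_iq_{i+1}+x^\perp\Big)+Q\sum_{i=0}^N\alpha_if_i+Bx''_{N+1}.
$$

The first term is orthogonal to $d$ and has norm $\rho$. By (4.1), the second has norm at most $\rho/2$. By (4.3), the third has norm at most $\delta\|x'\|/(1-\delta)\le0.3\rho$. Hence

$$
\|d-Bx_{N+1}\|\ge\sqrt{1+\rho^2}-0.8\rho\ge0.6 .
$$

It remains to secure (4.3). For (a), fix a unit vector $q_0$. After request $t$, choose a unit vector $q_t$ orthogonal to $q_0,\dots,q_{t-1},x_1,\dots,x_t$. After the output, complete the isometry $Q$ using directions orthogonal to all the $x_t$ and all the chosen $q_i$. This is possible because $n\ge km+N+1$, and it makes every $x''_t$ zero.

For (b), draw $Q$ from the uniform distribution and run the algorithm with the answers (4.2). Condition on its random choices and on $q_0,\dots,q_{t-1}$. Then $x_t$ is fixed, and $x_t''$ is its projection onto a uniformly random subspace of dimension $D'=km-t$ inside a space of dimension $D=n-t\ge n/2$.

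By [8, Lem. 2.2], for $\beta>1$ such a projection of a unit vector has squared norm above $\beta D'/D$ with probability at most $\exp(D'(1-\beta+\log\beta)/2)$. Take $\beta=\delta^2D/D'\ge8$. The probability is then at most $e^{-\delta^2D/4}\le e^{-2km}$. So (4.3) fails with probability at most $me^{-2km}<0.01$.

By averaging, some fixed $Q$ has failure probability below $0.01$. For this $Q$, return (4.2) when it satisfies (2.2), and return the exact product otherwise. This rule always has accuracy $\epsilon$, and it agrees with (4.2) on every run that satisfies (4.3). ∎

For example, take $\kappa=10^4$. The hypothesis on $\epsilon$ holds for $\epsilon=2^{-24}$ with $k=6$, and for $\epsilon=2^{-53}$ with $k=15$.

### 4.2. A matching upper bound for GMRES

The next theorem covers $\mathcal B(k,\kappa)$. It also covers the much larger class of matrices for which a polynomial of degree $k$ merely halves every residual.

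**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $\kappa(B)\le\kappa$, and $\Lambda=\log(4\kappa)$. Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$, and suppose that one of the following holds:*

*(i) $p(B)=0$, $\ \xi\ge2$, and $N=\lceil C_0k(1+\Lambda/\xi)^2\rceil$;*

*(ii) $\|p(B)\|\le\frac12$, $\ \xi=5k+\sqrt{2k\Lambda}$, and $N=\lceil C_0k(\xi+\Lambda)^2\rceil$.*

*If the products have accuracy $\epsilon$ and*

$$
\sqrt N\epsilon+\gamma\le C_0^{-1}(2e^{\xi})^{-k}(4\kappa)^{-\chi_k}, \tag{4.4}
$$

*then for every $d\neq0$, some GMRES iterate of index $j\le N$ satisfies $\|d-B\widehat x_j\|\le e^{-\xi k}\|d\|$.*

We bound $p$ on a pseudospectrum of $B$, and then repeat its roots to obtain a polynomial that is small on that whole set. Repeating roots for stability is a familiar device [10], [12]. Here the multiplicities are chosen to preserve the exponent $\chi_k$.

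*Proof.* Put $K=4\kappa$, and scale $B$ so that $\|B^{-1}\|=\frac12$ and $\|B\|\le K/2$. Write

$$
p(z)=\prod_{j=1}^k(1-z/\lambda_j)=\sum_{i=0}^kc_iz^i,
$$

allowing $\lambda_j=\infty$. If $|\lambda_j|\le1$, then $\|(I-B/\lambda_j)^{-1}\|\le1$, so deleting that factor does not increase $\|p(B)\|$. We may thus assume that every $|\lambda_j|>1$. Define

$$
s_j=\min(\log|\lambda_j|,\Lambda),\qquad \sigma=\sum_j(1-s_j/\Lambda)\in[0,k],\qquad \beta=(\sigma-1)_+,
$$

where $t_+=\max(t,0)$. Also define

$$
L=(\chi_k-1)\Lambda+\xi k,\qquad \delta=2^{-k-4}e^{-L},\qquad \Omega=\{z\in\mathbb C:\sigma_{\min}(zI-B)\le\delta\}.
$$

Note that $\chi_k-1=(k-1)^2/(4k)$ lies in $[k/16,k/4]$. Every $z\in\Omega$ satisfies $1\le|z|\le K$, and we write $s=\log|z|\in[0,\Lambda]$.

*Step 1: the size of $p$ on $\Omega$.* The product form of $p$ gives

$$
\sum_i|c_i|\le2^k,\qquad \sum_i|c_i|K^i\le2^kK^\sigma .
$$

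For each integer $l$ we have $z^lI-B^l=\Delta_l(zI-B)$, where $\Delta_0=0$ and, for $l\ge1$,

$$
\Delta_l=\sum_{i=0}^{l-1}z^{l-1-i}B^i,\qquad \Delta_{-l}=-\sum_{i=1}^{l}z^{i-l-1}B^{-i}.
$$

On $\Omega$ these satisfy $\|\Delta_l\|\le2K^{l-1}$ and $\|\Delta_{-l}\|\le1/|z|$.

Put $r=\lfloor\sigma\rfloor$, $F_0=I-p(B)$, and $F_i=c_iI$ for $i\ge1$. Since $\sum_iF_iB^{i-r}=0$,

$$
p(z)I-p(B)=z^r\sum_iF_i\Delta_{i-r}\,(zI-B).
$$

Apply this identity to a unit vector $v$ with $\|(zI-B)v\|\le\delta$, treating the terms with $i>r$ and $i<r$ separately. The result is

$$
|p(z)|\le\|p(B)\|+2^{k+1}\delta\big(|z|^rK^{\sigma-r-1}+|z|^{r-1}\big).
$$

Because $r\le\sigma<r+1$ and $1\le|z|\le K$, both terms in parentheses are at most $|z|^{\sigma-1}$. Thus $|p(z)|\le\|p(B)\|+\frac14e^{\beta s-L}$.

Put $c=L$ in case (i) and $c=2/5$ in case (ii). Since $\frac12+\frac t4\le\max(\frac23,t)$ for $t\ge0$, in both cases

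$$
\log|p(z)|\le\max(-c,\ \beta s-L),\qquad z\in\Omega. \tag{4.5}
$$

We also have $c\le L$ and $L/\xi^2\le c/2$. In case (ii), the latter follows from $\xi^2\ge5\xi k+2k\Lambda\ge5L$.

*Step 2: weights for the roots.* For $0\le t\le\Lambda$, define

$$
g(t)=\sum_j(t-s_j)_+,\qquad \phi(t)=L-\beta t+g(t).
$$

The mean of the $s_j$ is $\bar s=\Lambda(1-\sigma/k)$, and $g(t)\ge k(t-\bar s)_+$. Since $0\le\beta\le k$,

$$
\beta t-g(t)\le\beta\bar s=\frac{(\sigma-1)_+(k-\sigma)}{k}\Lambda\le\frac{(k-1)^2}{4k}\Lambda .
$$

This inequality is the source of the exponent $\chi_k$. It shows that $\phi\ge\xi k$ on $[0,\Lambda]$. The weight

$$
\omega(s)=1+\beta L\int_0^s\frac{dt}{\phi(t)^2}
$$

therefore satisfies

$$
0\le\omega'\le\frac{L}{\xi^2k},\qquad 1\le\omega\le1+\frac{L\Lambda}{\xi^2k}\le(1+\Lambda/\xi)^2. \tag{4.6}
$$

Let $\Theta(s)=\sum_j(\omega(s)-\omega(s_j))(s-s_j)_+\ge0$. Writing each difference as an integral of $\omega'$ gives

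$$
\begin{aligned}
\Theta(s)&=\int_0^s\omega'(t)\big(g(t)+g'(t)(s-t)\big)\,dt\\
&=(\omega(s)-1)(\beta s-L)+\beta L\int_0^s\frac{\phi(t)+\phi'(t)(s-t)}{\phi(t)^2}\,dt .
\end{aligned}
$$

The last integrand is the derivative of $-(s-t)/\phi(t)$ with respect to $t$, and $\phi(0)=L$. So the integral equals $s/L$, and

$$
\Theta(s)=\omega(s)(\beta s-L)+L. \tag{4.7}
$$

*Step 3: a polynomial that is small on $\Omega$.* For $z\in\Omega$ with $p(z)\ne0$, put

$$
U(z)=\sum_j\omega(s_j)\log|1-z/\lambda_j| .
$$

We can write $\log|1-z/\lambda_j|=(s-s_j)_++\log|1-\tau_j|$, where $|\tau_j|\le e^{-|s-s_j|}$. For $s\ne s_j$,

$$
\big|\log|1-\tau_j|\big|\le\frac{|\tau_j|}{1-|\tau_j|}\le\frac1{|s-s_j|}.
$$

By (4.6), each term $(\omega(s_j)-\omega(s))\log|1-\tau_j|$ is therefore at most $L/(\xi^2k)$. The term vanishes if $s=s_j$. Hence

$$
U(z)\le\omega(s)\log|p(z)|-\Theta(s)+L/\xi^2 .
$$

If $\log|p(z)|\le\beta s-L$, the first two terms on the right sum to at most $-L$, by (4.7). Otherwise (4.5) gives $\log|p(z)|\le-c$, and they sum to at most $-c$ because $\omega\ge1$ and $\Theta\ge0$. Either way, $U(z)\le-c/2$.

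For an absolute constant $C_1\ge1$ to be chosen, set

$$
P(z)=\prod_j(1-z/\lambda_j)^{m_j},\qquad m_j=\big\lceil 2C_1(L/c)\,\omega(s_j)\big\rceil .
$$

Rounding the exponents up adds at most $k\log(2K)$ to $\log|P|$. Thus

$$
\max_\Omega|P|\le(2K)^ke^{-C_1L}. \tag{4.8}
$$

We have $L/c=1$ in case (i) and $L/c\le\xi^2/2$ in case (ii). By (4.6), $\deg P\le N$ whenever $C_0\ge3C_1$.

*Step 4: perturbations of $B$.* We use a Cauchy integral, as is usual for pseudospectral bounds [22]. Tile the plane by closed squares of side $\delta/8$. Let $\mathcal U$ be the union of the squares that contain a point with $\sigma_{\min}(zI-B)\le3\delta/4$.

The function $\sigma_{\min}(zI-B)$ is 1-Lipschitz in $z$, so $\mathcal U\subset\Omega$. The function exceeds $3\delta/4$ on $\partial\mathcal U$. Since $\mathcal U$ has area at most $\pi K^2$, its boundary has length at most $32\pi K^2/\delta$.

If $\|E\|\le\delta/2$, the spectrum of $B+E$ is interior to $\mathcal U$, and its resolvent has norm at most $4/\delta$ on $\partial\mathcal U$. By (4.8),

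$$
\|P(B+E)\|\le64K^2\delta^{-2}(2K)^ke^{-C_1L}.
$$

Both $k\log(2K)$ and $\log(1/\delta)$ are $O(L)$. An absolute choice of $C_1$ therefore makes the right side at most $\delta$.

Condition (4.4) says that $\zeta\le16\delta/(C_0K)$. For large enough $C_0$, Lemma 2.1 applies with $\theta=\delta$ and gives a relative residual of at most $2\delta\le e^{-\xi k}$. ∎

### 4.3. The threshold

Consider the values $\epsilon\le\frac14$ for which some transpose-free algorithm halves the residual on all of $\mathcal B(k,\kappa)$, using a number of products bounded independently of $n$. The algorithm must succeed with probability at least $\frac12$ under every rule for the products that satisfies (2.2). Let $\epsilon_*(k,\kappa)$ be the supremum of these values.

**Corollary 4.3.** *For $k\ge2$ and $\kappa>1$,*

$$
\frac{C^{-k}\kappa^{-\chi_k}}{\log(4\kappa)}\le\epsilon_*(k,\kappa)\le4\kappa^{-\chi_k'} .
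$$

*In particular, $\epsilon_*=\kappa^{-\chi_k+o(1)}$ as $\kappa\to\infty$ for fixed odd $k\ge3$, and $\log_2(1/\epsilon_*)=(\frac14+o(1))k\log_2\kappa$ as $k,\kappa\to\infty$.*

*Proof.* The right inequality follows from Theorem 4.1. The left follows from Theorem 4.2(i) with $\xi=2$ and $\gamma=0$. ∎

At the lower end of this range, GMRES halves the residual in $O(k\log^2(4\kappa))$ iterations. Taking $\xi=\max(2,\vartheta\Lambda)$ with $0<\vartheta\le1$ reduces the count to $O(k/\vartheta^2)$, at a cost of about $\vartheta k\log_2\kappa$ further bits.

In case (ii) of Theorem 4.2, $e^{\xi k}=\kappa^{o(1)}$ for fixed $k$. So for odd $k\ge3$, the larger class defined by $\|p(B)\|\le\frac12$ has the same exact exponent $\chi_k$.

## 5. Discussion on the complexity of GMRES-IR5

The cost model of [1, sec. 5] takes the number of inner iterations as a parameter. Theorem 3.1 shows that this parameter cannot be carried over from one choice of $u_p$ to another. For fixed precisions satisfying the hypotheses of part (c), the ratio of the counts for $u_p=u$ and $u_p=u^2$ grows at least linearly in $n$. No fixed saving per operation can offset it.

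On (3.2), the variant with $u_p=u$ must keep $n/8$ basis vectors to make any progress. With dense vector operations, this takes $\Omega(n^2)$ storage and $\Omega(n^3)$ flops. The example does not contradict the theorems of [1], which permit $n$ iterations. It shows that this allowance cannot be reduced below $n/8$, even when $\widetilde A$ is well conditioned and has a minimal polynomial of low degree.

The results have the following limits.

- Theorem 3.1(b) concerns one right-hand side and Algorithm 1.1 as stated. Reordering the row sums, or scaling by factors that are not powers of two, changes the rounding errors. We make no claim about typical problems.
- Parts (a) and (b) apply to standard formats, as Table 3.1 shows. We have not computed $u_0(a)$, so part (c) is not asserted for any particular hardware format.
- Theorem 4.1 uses worst-case errors within (2.2). It does not cover methods that use $B^T$ or inspect the entries of $B$.

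## 6. Conclusions

A precision that suffices for GMRES-based iterative refinement to converge need not suffice to preserve its speed. We have constructed sparse, well-preconditioned systems on which ordinary rounding errors in the products replace termination in $O(\log(1/u))$ iterations by complete stagnation for order $n$ iterations.

In the normwise model, excluding such behavior for matrices with a minimal polynomial of degree $k$ takes asymptotically $\frac14k\log_2\kappa$ bits. No transpose-free algorithm can improve the constant $\frac14$, and GMRES attains it. Whether independent random errors, such as those of stochastic rounding, have the same threshold remains open.
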